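\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\dto}{\overset{d}{\to}}

\title{Spectral goodness-of-fit statistics for heavy-tailed random fields over large classes of weights: exact threshold conditions and rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
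\maketitle

\begin{abstract}
We study the extremal integrated periodogram of a heavy-tailed random field on $\{1,\dots,n\}^d$, at a threshold that is exceeded with probability $1/m_n$. Niu, Chen, Wang and Zhao obtained a Gaussian limit for $d=2$, uniformly over frequency rectangles carrying one fixed smooth weight. Under weaker assumptions, we prove that the limit holds uniformly over all sets of bounded perimeter, and over all weights of bounded variation, if and only if $m_n/(n^{d-2}\log^2n)\to\infty$. We also find the necessary and sufficient condition for every Sobolev ball. For max-stable fields we determine the rate of convergence over the first two classes up to logarithmic factors.
\end{abstract}

\section{Introduction}

Max-stable random fields, such as max-moving averages and Brown--Resnick fields, are the standard models for spatial extremes. Their fit can be judged from the pattern of sites at which a high threshold is exceeded. The limiting autocorrelation of this pattern is the extremogram of \citet{DM09}, extended to fields by \citet{CDG16}. The periodogram of the pattern is called the extremal periodogram. \citet{MZ15} proved a functional central limit theorem for its integral in the time series case, and \citet{DMZZ23} used it for Whittle estimation on $\Z^2$.

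The closest work to ours is \citet{NCWZ25}. They observe an isotropic mixing field on an $n\times n$ lattice and use an exceedance probability $1/m_n$ with $n^{2/3}\ll m_n\ll n$. Their main result, Theorem~2, gives a Gaussian limit for the extremal periodogram integrated against one smooth weight over the rectangles $[0,\omega_1]\times[0,\omega_2]$. This leads to a Grenander--Rosenblatt test.

We ask how far the family of rectangles can be enlarged. A larger family allows the frequency region or the weight to be chosen from the data, and it allows extra weight on narrow peaks. In the plane our answer is as follows. Let $m_n\to\infty$ and $m_n/n^2\to0$. The Gaussian limit holds uniformly over all sets with perimeter at most a given constant \emph{if and only if}
\[
m_n/\log^2 n\to\infty .
\]
The same is true for the weights in a ball of functions of bounded variation. In particular, both statements hold whenever the hypotheses of \citet{NCWZ25} do. Theorem~\ref{thm:main} gives the exact condition in every dimension, and also for every Sobolev ball. Theorem~\ref{thm:rate} gives the rate of convergence for max-stable fields. We do not assume isotropy or anti-clustering.

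Uniform limit theorems for the ordinary periodogram rely on entropy or smoothness conditions that keep the index class small \citep{Da88,BDL08,DP09}; see \citet{CMS10} for infinite variance. Our classes are too large for that theory. Planar white noise is already unbounded on sets of bounded perimeter; see \citet{DW23} for its growth. The extremal case is different because long lags fluctuate on a scale smaller than that of short lags by a factor $m_n^{-1/2}$. \citet[Theorem~17]{MZ15} observed these two scales for finitely dependent time series. We show that the short lags converge to a smooth field, and we determine when the rough contribution of the long lags vanishes.

The main tool is a moment inequality for quadratic forms in dependent rare events (Lemma~\ref{lem:HW}). It is in the spirit of the sparse Hanson--Wright inequalities of \citet{Zh19} and \citet{HWZ24}, which concern independent variables. We prove it by the method of cumulants \citep{Br81,SS91}.

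Section~\ref{sec:method} defines the statistics and the index classes. Section~\ref{sec:asym} contains the limit theorems, and Section~\ref{sec:rate} the rates. All proofs are in the Supplementary Material that follows the references.

\section{Methodology: statistics indexed by a class of weights}\label{sec:method}

\subsection{Fourier analysis of the exceedances}

Let $(X_t)_{t\in\Z^d}$, $d\ge1$, be a strictly stationary, regularly varying random field with values in a Euclidean space. We use only one consequence of regular variation \citep[see][]{BS09}: the limit
\begin{equation}\label{eq:mu}
\mu(S)=\lim_{x\to\infty}\frac{\P(\min_{t\in S}|X_t|>x)}{\P(|X_0|>x)}
\end{equation}
exists for each finite nonempty $S\subset\Z^d$. The extremogram is $\gamma(h)=\mu(\{0,h\})$. We write $\|h\|$ for the maximum norm, which defines distances and diameters in $\Z^d$, and $|h|$ for the Euclidean norm. We put $\langle h\rangle=(1+|h|^2)^{1/2}$.

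The field is observed on $\Lambda_n=\{1,\dots,n\}^d$. Given thresholds $x_n$, let
\[
N=n^d,\qquad p=1/m_n=\P(|X_0|>x_n),\qquad k=k_n=N/m_n .
\]
Thus $k_n$ is the expected number of exceedances. Throughout the paper we assume
\begin{equation}\label{eq:inter}
m_n\to\infty\qquad\text{and}\qquad k_n\to\infty .
\end{equation}
With $I_t=\1(|X_t|>x_n)$ and $\widetilde I_t=I_t-p$, the extremal periodogram is
\[
\widetilde f(\lambda)=\frac1k\Big|\sum_{t\in\Lambda_n}\widetilde I_te^{-it\cdot\lambda}\Big|^2,\qquad \lambda\in\Pi^d=[0,2\pi]^d .
\]
We regard $\Pi^d$ as a torus. For $j\in\Lambda_n$, let $\lambda_j=2\pi j/n$ be the Fourier frequency and $Q_j=\lambda_j-[0,2\pi/n)^d$ its cell. For real $\phi\in L^1(\Pi^d)$ define
\[
J_n(\phi)=\sum_{j\in\Lambda_n}\widetilde f(\lambda_j)\int_{Q_j}\phi,\qquad
G_n(\phi)=\sqrt{k}\,\big(J_n(\phi)-\E J_n(\phi)\big)=\int_{\Pi^d}\phi\,U_n .
\]
Here $U_n$ is the step function equal to $\sqrt k\,(\widetilde f(\lambda_j)-\E\widetilde f(\lambda_j))$ on $Q_j$.

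For a Lipschitz function $g$ on the cube $[0,2\pi]^d$ and a point $\omega$ of the cube, put
\[
\phi_\omega=g\1_{[0,\omega]},\qquad \phi_{n,\omega}=\sum_{j:\,\lambda_j\le\omega}g(\lambda_j)\1_{Q_j},\qquad \widetilde J_n(\omega)=J_n(\phi_{n,\omega}).
\]
For $d=2$, $\widetilde J_n$ is the extremal integrated periodogram of \citet{NCWZ25}, and $T_n=\sup_\omega|G_n(\phi_{n,\omega})|$ is their test statistic.

\subsection{Index classes and test statistics}

For a class $\F$ that is bounded in $L^1(\Pi^d)$, consider
\[
T_n(\F)=\|G_n\|_\F=\sup_{\phi\in\F}|G_n(\phi)| .
\]
In a test, the expectation in $G_n$ is computed under the hypothesized model. We treat a fully specified model and deterministic thresholds. Parameter estimation and the bootstrap are not studied here.

Let $\TV(\phi)$ be the supremum of $\int\phi\operatorname{div}V$ over smooth periodic vector fields $V$ with $|V|\le1$. Then $\TV(\1_A)$ is the perimeter of $A$ in the torus. Fix $L>0$, $s>0$ and $1\le a\le\infty$, and define
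\begin{align*}
\mathcal P&=\{\1_A:\ \TV(\1_A)\le L\},\\
\mathcal V&=\{\phi:\ \|\phi\|_1\le(2\pi)^d,\ \TV(\phi)\le L\},\\
\mathcal W^{s,a}&=\{(1-\Delta)^{-s/2}u:\ \|u\|_a\le1\}.
\end{align*}
Here $\|\cdot\|_a$ is the norm of $L^a(\Pi^d)$. The operator $(1-\Delta)^{-s/2}$ multiplies the $h$th Fourier coefficient by $\langle h\rangle^{-s}$, and it is convolution with an even integrable kernel.

We have $\mathcal P\subset\mathcal V$. For $L\ge2d(2\pi)^{d-1}$, the class $\mathcal P$ includes all convex subsets of the cube. The class $\mathcal V$ contains a fixed multiple of $\varrho^{1-d}\1_B$ for every ball $B$ of radius $\varrho\le1$. So $T_n(\mathcal V)$ includes a scan over all locations and widths which, for $d\ge2$, magnifies narrow peaks.

\section{Asymptotic distribution of the test statistics}\label{sec:asym}

\subsection{Dependence conditions}

For a finite set $S$, write $I_S(x)=\1(\min_{t\in S}|X_t|>x)$.

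\begin{assumption}\label{asm}
There are $K\ge1$, $\theta>0$, $\tau\in(0,1]$ and $x_0$ such that
\[
|\cov(I_S(x),I_T(x))|\le K^{\#S+\#T}\,\P(|X_0|>x)\,e^{-\theta\dist(S,T)^\tau}
\]
for all $x\ge x_0$ and all disjoint, finite, nonempty $S,T\subset\Z^d$.
\end{assumption}

Let $\alpha(r)$ be the supremum of the strong mixing coefficient between $(X_t)_{t\in S}$ and $(X_t)_{t\in T}$ over all finite $S,T$ with $\dist(S,T)\ge r$.

\begin{proposition}\label{prop:examples}
Assumption~\ref{asm} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\alpha(r)\le Ce^{-\theta r^\tau}$ for some $C,\theta,\tau>0$.
\item[(b)] The field is max-stable with unit Fr\'echet margins, and $\gamma(h)\le Ce^{-\theta\|h\|^\tau}$ for some $C,\theta,\tau>0$.
\end{enumerate}
\end{proposition}

Condition (a) is part of Assumption~1(b) of \citet{NCWZ25}, so their hypotheses imply ours. Condition (b) covers finite max-moving averages. It also covers Brown--Resnick fields whose variogram grows at least like a power of the distance.

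\subsection{Limit theorems for the extremal integrated periodogram}

We first describe the limit. Let $U_n^{\le R}$ be the part of the Fourier series of $U_n$ with $\|h\|\le R$, and let $U_n^{>R}=U_n-U_n^{\le R}$. Put $\nu=\tau/3$ and $R_n=\lceil m_n^{1/(4d)}\rceil$.

\begin{proposition}\label{prop:short}
Under Assumption~\ref{asm}, there is a centred Gaussian field $(Z_h)_{h\in\Z^d}$ with
\begin{equation}\label{eq:Sigma}
\cov(Z_h,Z_{h'})=\sum_{t\in\Z^d}\mu(\{0,h,t,t+h'\}),\qquad \var(Z_h)\le Ce^{-2\|h\|^\nu}.
\end{equation}
The function $U(\lambda)=\sum_hZ_h\cos(h\cdot\lambda)$ is almost surely smooth, and $U_n^{\le R_n}\dto U$ in $\mathbb C(\Pi^d)$.
\end{proposition}

Set $G(\phi)=\int\phi\,U$. We consider weak convergence in the space $\ell^\infty(\F)$ of bounded functions on $\F$. Let $\dbl(G_n,G)$ be the supremum of $|\E\Psi(G_n)-\E\Psi(G)|$ over $1$-Lipschitz maps $\Psi:\ell^\infty(\F)\to[-1,1]$. The process $G_n$ takes finitely many values and $G$ has separable range. Hence $G_n\dto G$ is equivalent to $\dbl(G_n,G)\to0$ \citep[Section~1.12]{VW96}.

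\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asm} and \eqref{eq:inter} hold. Let $\F$ and $v_n$ be given by one row of the following table.
\[
\begin{array}{l|l}
\text{class }\F & v_n\\ \hline
\mathcal P\text{ or }\mathcal V & n^{d-2}\log^2n\\
\mathcal W^{s,1} & n^{d-2s}\log^2n\\
\mathcal W^{s,a},\quad 1<a\le\infty,\ s\ne d/2 & n^{d-2s}\\
\mathcal W^{d/2,a},\quad 1<a\le\infty & \log n
\end{array}
\]
Then
\[
G_n\dto G\ \text{ in }\ell^\infty(\F)\qquad\text{if and only if}\qquad v_n/m_n\to0 .
\]
In that case $T_n(\F)\dto\|G\|_\F$. Moreover, $T_n(\F)$ is bounded in probability if and only if $v_n/m_n$ is bounded.
\end{theorem}

The same moment inequality shows that small classes need no condition beyond \eqref{eq:inter}.

\begin{theorem}\label{thm:small}
Suppose that Assumption~\ref{asm} and \eqref{eq:inter} hold.
\begin{enumerate}
\item[(a)] If $\F$ can be covered by $C\varepsilon^{-C}$ balls of radius $\varepsilon$ in $L^2(\Pi^d)$ for every $\varepsilon\in(0,1)$, then $G_n\dto G$ in $\ell^\infty(\F)$.
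\item[(b)] For every Lipschitz $g$, $\sqrt{k_n}\,(\widetilde J_n-\E\widetilde J_n)\dto\sum_h\psi_hZ_h$ in $\ell^\infty([0,2\pi]^d)$, where $\psi_h(\omega)=\int_{[0,\omega]}g(\lambda)\cos(h\cdot\lambda)\,d\lambda$.
\end{enumerate}
\end{theorem}

For $d=2$, part (b) contains Theorem~2 of \citet{NCWZ25}. We state it in $\ell^\infty$ because $\widetilde J_n$ is a step function. Each displacement $t$ occurs once in \eqref{eq:Sigma}; the formula displayed in their Appendix~B.2 lists the nonzero displacements on the axes twice.

\section{The rate of convergence for max-stable fields}\label{sec:rate}

For max-stable null models, the error of the Gaussian approximation can be bounded from both sides.

\begin{theorem}\label{thm:rate}
Let $d\ge2$, let the field be as in Proposition~\ref{prop:examples}(b), and assume \eqref{eq:inter}. Let $\F$ be $\mathcal P$ or $\mathcal V$. There are $\delta,C>0$ such that, for all large $n$,
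\[
\delta\min\Big\{1,\ \frac{\sqrt{k_n}\log n}{n}+\frac1{\sqrt{k_n}}\Big\}\le\dbl(G_n,G)\le C\,\frac{\sqrt{k_n}\log n}{n}+(\log n)^C\Big(\frac1{\sqrt{k_n}}+\frac1{\sqrt{m_n}}\Big).
\]
The lower bound holds for every field that satisfies Assumption~\ref{asm}.
\end{theorem}

Since $m_n^{-1/2}\le\sqrt{k_n}/n$ and $\dbl\le2$, the theorem determines the distance up to a power of $\log n$. Up to such factors, the best accuracy is $n^{-1/2}$. It is attained when about $n$ of the $n^d$ observations exceed the threshold. We also obtain an upper bound for the Grenander--Rosenblatt statistic, with $\dbl$ now taken on the real line.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:rate}, let $d=2$ and let $g$ be Lipschitz. For all large $n$,
\[
\dbl\Big(T_n,\ \sup_\omega|G(\phi_\omega)|\Big)\le(\log n)^C\Big(\frac1{\sqrt{m_n}}+\frac{\sqrt{m_n}}n\Big).
\]
\end{corollary}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
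\appendix

Appendix~A develops the estimates, and Appendices~B and~C apply them to the results of Sections~3 and~4. The letters $C$ and $\delta$ stand for positive constants that do not depend on $n$ and may change between occurrences. We take $n$ large and write $\|Y\|_{(q)}=(\E|Y|^q)^{1/q}$.

\section{Preliminaries}

Assumption~\ref{asm} and \eqref{eq:inter} are in force in this appendix.

\subsection{Cumulant bounds for the extremal indicators}

\begin{lemma}\label{lem:cum}
There is $A>0$ such that, for all $r\ge2$,
\[
\sum_{t_2,\dots,t_r\in\Z^d}e^{2D^\nu}\,|\cum(I_0,I_{t_2},\dots,I_{t_r})|\le p\,r^{Ar},\qquad D=\operatorname{diam}\{0,t_2,\dots,t_r\}.
\]
\end{lemma}

\begin{proof}
Put $t_1=0$. The cumulant equals
\[
\sum_\pi(-1)^{\#\pi-1}(\#\pi-1)!\prod_{B\in\pi}\E\prod_{i\in B}I_{t_i},
\]
where $\pi$ runs over the partitions of $\{1,\dots,r\}$. We have $\sum_\pi(\#\pi-1)!\le r^r$. If $D=0$, the cumulant is therefore at most $r^rp$ in absolute value.

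If $D>0$, take a coordinate in which the diameter is attained and cut at the largest gap. This splits the sites into two groups at distance at least $D/r$. Making the groups independent, with their laws unchanged, makes the cumulant zero. By Assumption~\ref{asm}, it changes each moment above by at most $K^rpe^{-\theta(D/r)^\tau}$. All the moments lie in $[0,1]$. Hence, for every $D\ge0$,
\[
|\cum(I_{t_1},\dots,I_{t_r})|\le r^{r+1}K^rp\,e^{-\theta(D/r)^\tau}.
\]
Treating $r\ge\sqrt D$ and $r<\sqrt D$ separately gives $2D^\nu\le\frac\theta2(D/r)^\tau+r+C$. So the sum in the lemma is at most
\[
Cp\,r^{r+1}(eK)^r\sum_{D\ge0}(2D+1)^{dr}e^{-\theta(D/r)^\tau/2}.
\]
For $M\ge1$ and $y\ge0$ we have $y^Me^{-\theta y^\tau/2}\le(CM)^{M/\tau}$. With $y=D/r$ and $M=dr+2$, this bounds the $D$th term by $r^{Cr}(2D+1)^{-2}$.
\end{proof}

\subsection{A moment inequality for quadratic forms}

Let $H_n=\Z^d\cap(-n/2,n/2]^d$. For $t\in\Lambda_n$, let $t\oplus h$ be the point of $\Lambda_n$ congruent to $t+h$ modulo $n$. Define
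\[
Z_{n,h}=k^{-1/2}\sum_{t\in\Lambda_n}\big(\widetilde I_t\widetilde I_{t\oplus h}-\E[\widetilde I_t\widetilde I_{t\oplus h}]\big),\qquad h\in\Z^d .
\]
This is even and $n$-periodic in $h$, and $U_n(\lambda_j)=\sum_{h\in H_n}Z_{n,h}e^{ih\cdot\lambda_j}$. Integration over the cells gives the Fourier coefficients of $U_n$:
\begin{equation}\label{eq:coef}
\frac1{(2\pi)^d}\int U_n(\lambda)e^{-ih\cdot\lambda}d\lambda=\chi_n(h)Z_{n,h},\qquad \chi_n(h)=\int_{[0,1]^d}e^{2\pi ih\cdot y/n}dy .
\end{equation}
For an $n$-periodic function $c:\Z^d\to\mathbb C$, let $|c|_r$ be its norm in $\ell^r(H_n)$, and put
\[
Z_n(c)=\sum_{h\in H_n}c(h)Z_{n,h},\qquad \eta(c)=\max_{h\in H_n}|c(h)|e^{-\|h\|^\nu},\qquad \sigma(c)=\sqrt p\,|c|_2+\eta(c).
\]

\begin{lemma}\label{lem:HW}
Let $A_1=6A+1$. For real $c$ and every integer $\ell\ge2$,
\begin{equation}\label{eq:cumZ}
|\cum_\ell(Z_n(c))|\le(C\ell)^\ell\sigma(c)^2\beta_\ell^{\ell-2},\qquad \beta_\ell=k^{-1/2}\big(p|c|_1+\ell^{A_1}|c|_\infty\big).
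\end{equation}
For complex $c$ and every $q\ge2$,
\begin{equation}\label{eq:HW}
\|Z_n(c)\|_{(q)}\le C\Big(\sqrt q\,\sigma(c)+q\sqrt{p/N}\,|c|_1+q^{A_1+1}k^{-1/2}|c|_\infty\Big).
\end{equation}
The constants do not depend on $c$, $\ell$ or $q$.
\end{lemma}

\begin{proof}
The variable $\sqrt k\,Z_n(c)$ is the centred version of $\sum_{t,u\in\Lambda_n}c(u-t)\widetilde I_t\widetilde I_u$. To a partition $\pi$ of $\{1,\dots,2\ell\}$ attach a multigraph. Its vertices are the blocks. For $e=1,\dots,\ell$, an edge joins the block of $2e-1$ to the block of $2e$. The Leonov--Shiryaev formula \citep[Theorem~2.3.2]{Br81} gives
\begin{equation}\label{eq:LS}
k^{\ell/2}\cum_\ell(Z_n(c))=\sum_\pi\ \sum_{t_1,\dots,t_{2\ell}\in\Lambda_n}\ \prod_{e=1}^\ell c(t_{2e}-t_{2e-1})\prod_{B\in\pi}\cum(\widetilde I_{t_i}:i\in B),
\end{equation}
where $\pi$ runs over the partitions with a connected graph. Since $\E\widetilde I_t=0$, we may assume that every block has at least two elements.

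Fix such a $\pi$, with $b\le\ell$ blocks. In each block $B$ write $t_i=y_B+u_i$, where $y_B$ is the site with the smallest index in $B$. The cumulant of $B$ and the diameter $D_B$ of its sites depend only on the offsets $u_i$. We fix the offsets and sum $\prod_e|c(t_{2e}-t_{2e-1})|$ over all $(y_B)\in\Lambda_n^b$. By periodicity, each $y_B$ runs over a discrete torus. There are two cases.

\emph{Case 1: the graph has a cycle of length $r\ge2$.} Two parallel edges count as a cycle. Extend the cycle to a connected spanning subgraph with $b$ edges, and bound each of the other $\ell-b$ edges by $|c|_\infty$. Sum out the $b-r$ vertices off the cycle one leaf at a time; each gives a factor $|c|_1$. What remains is $N$ times a value of an $r$-fold convolution of translates and reflections of $|c|$. By Young's inequality this value is at most $|c|_2^2|c|_1^{r-2}$. The sum is thus at most
\[
N|c|_2^2\,|c|_1^{b-2}|c|_\infty^{\ell-b}.
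\]

\emph{Case 2: the graph is a tree with loops attached.} There are at least two loops. For $b=1$ this holds because $\ell\ge2$. For $b\ge2$ the tree has two leaves, and each carries a loop because its block has at least two elements. A loop at $B$ contributes at most $\eta(c)e^{D_B^\nu}$. Use this bound for two loops and $|c|_\infty$ for the other $\ell-b-1$ loops, and sum out the tree. The sum is at most
\[
N\eta(c)^2|c|_1^{b-1}|c|_\infty^{\ell-b-1}\prod_Be^{2D_B^\nu}.
\]

In both cases we now sum over the offsets. By Lemma~\ref{lem:cum}, this gives a factor at most $p^b\prod_B(\#B)^{A\#B}$.

There are at most $b^{2\ell}/b!\le e^\ell\ell^{2\ell-b}$ partitions with $b$ blocks. Since $\sum_B(\#B-2)=2(\ell-b)$, the blocks of size at least three contain at most $6(\ell-b)$ elements in total. Therefore
\[
\sum_{\pi:\,\#\pi=b}\ \prod_B(\#B)^{A\#B}\le e^\ell\ell^{2\ell-b}\,4^{A\ell}(2\ell)^{6A(\ell-b)}\le(C\ell)^\ell\ell^{A_1(\ell-b)}.
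\]
Recall that $Np=k$. The partitions with $b$ blocks in the two cases contribute to \eqref{eq:LS} at most
\[
(C\ell)^\ell\,kp|c|_2^2\,(p|c|_1)^{b-2}(\ell^{A_1}|c|_\infty)^{\ell-b}
\quad\text{and}\quad
(C\ell)^\ell\ell^{A_1}k\,\eta(c)^2(p|c|_1)^{b-1}(\ell^{A_1}|c|_\infty)^{\ell-b-1},
\]
respectively. In each expression the last two exponents are nonnegative and add up to $\ell-2$. Summing over $b$ and using $\ell^{A_1+1}\le C^\ell$ proves \eqref{eq:cumZ}.

For \eqref{eq:HW} we may assume that $c$ is real and nonzero and that $q$ is an even integer. Write $\kappa_\ell=\cum_\ell(Z_n(c))$. By \eqref{eq:cumZ}, there is a constant $C_1$ with $|\kappa_\ell|/\ell!\le C_1^\ell\sigma(c)^2\beta_q^{\ell-2}$ for $2\le\ell\le q$. The number $\E Z_n(c)^q/q!$ is the coefficient of $z^q$ in $\exp(\sum_{\ell=2}^q\kappa_\ell z^\ell/\ell!)$. So for every $z>0$,
\[
\E Z_n(c)^q\le q!\,z^{-q}\exp\Big(\sum_{\ell=2}^q(C_1z)^\ell\sigma(c)^2\beta_q^{\ell-2}\Big).
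\]
Take $z=(2C_1)^{-1}\min\{\sqrt q/\sigma(c),1/\beta_q\}$. The exponent is then at most $q$, so $\|Z_n(c)\|_{(q)}\le eq/z$. As $p/\sqrt k=\sqrt{p/N}$, this is \eqref{eq:HW}.
\end{proof}

Since $|c|_1\le\sqrt N|c|_2$, inequality \eqref{eq:HW} gives, for each fixed $q$,
\begin{equation}\label{eq:fixedq}
\|Z_n(c)\|_{(q)}\le C_q\big(\sqrt p\,|c|_2+\eta(c)+k^{-1/2}|c|_\infty\big).
\end{equation}

\subsection{Covariances of the sample extremogram}

Put $\gamma_n(h)=\cov(I_0,I_h)/p$. Then $|\gamma_n|\le1$. By \eqref{eq:mu}, Assumption~\ref{asm} and dominated convergence, $\gamma_n\to\gamma$ in $\ell^1(\Z^d)$.

\begin{lemma}\label{lem:cov}
For fixed $h,h'$, $\cov(Z_{n,h},Z_{n,h'})$ converges to the sum in \eqref{eq:Sigma}. For all large $n$ and all $h\in H_n$,
\[
\tfrac34p-Ce^{-2\|h\|^\nu}\le\var(Z_{n,h})\le C\big(p+e^{-2\|h\|^\nu}\big).
\]
\end{lemma}

\begin{proof}
The upper bound is \eqref{eq:cumZ} with $\ell=2$. Write $t'=t\oplus h$ and $u'=u\oplus h'$. Then
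\begin{align*}
k\cov(Z_{n,h},Z_{n,h'})&=\sum_{t,u\in\Lambda_n}\cum(I_t,I_{t'},I_u,I_{u'})\\
&\quad+p^2\sum_{t,u\in\Lambda_n}\big\{\gamma_n(u-t)\gamma_n(u'-t')+\gamma_n(u'-t)\gamma_n(u-t')\big\}.
\end{align*}
The second line is $O(Np^2)=o(k)$. Consider the first sum for fixed $h,h'$. By Lemma~\ref{lem:cum}, the terms with $\|u-t\|>D$ contribute at most $Cke^{-2D^\nu}$. The terms with $t$ within a fixed distance of the boundary contribute $O(k/n)$. For fixed $u$ we have $p^{-1}\cum(I_0,I_h,I_u,I_{u+h'})\to\mu(\{0,h,u,u+h'\})$, because products of two or more moments are $O(p^2)$. Letting $n\to\infty$ and then $D\to\infty$ gives the limit.

Now let $h'=h\in H_n$. As $\|t'-t\|\ge\|h\|$, the first sum is at most $Cke^{-2\|h\|^\nu}$ in absolute value. In the second sum, the first products with $u=t$ add up to $N(1-p)^2$. For all other products use $yz\ge-y^--z^-$, which holds for $|y|,|z|\le1$. They add up to at least $-4N\sum_u\gamma_n(u)^-$. This is $o(N)$ because $\gamma\ge0$. The lower bound follows.
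\end{proof}

\subsection{Upper bounds for the long lags}

\begin{lemma}\label{lem:long}
Let $s>0$, $1\le R\le n$ and $|w(h)|\le\langle h\rangle^{-s}\1(\|h\|>R)$. The series
\begin{equation}\label{eq:V}
V(\lambda)=\sum_{h\in\Z^d}w(h)\chi_n(h)Z_{n,h}e^{ih\cdot\lambda}
\end{equation}
converges absolutely. With $\sigma_n^2=\sum_{h\in H_n}\langle h\rangle^{-2s}$, the following bounds hold uniformly in $R$ and $w$.
\begin{enumerate}
\item[(a)] For fixed $q\ge2$, $\ \sup_\lambda\|V(\lambda)\|_{(q)}\le C_q\big(\sqrt p\,\sigma_n+e^{-R^\nu}+k^{-1/2}\big)$.
\item[(b)] If $s\le d/2$, then
\[
\E\|V\|_\infty\le C\Big(\sqrt p\,n^{d/2-s}\log n+e^{-R^\nu}\sqrt{\log n}+\frac{(\log n)^{A_1+1}}{R^s\sqrt k}\Big).
\]
\item[(c)] If $s>d/2$, then $\E\|V\|_\infty\le C\big(\sqrt p+e^{-R^\nu}+k^{-1/2}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\chi_n(h)|=\prod_i|\sin(\pi h_i/n)/(\pi h_i/n)|$. For $h\in H_n$ and $l\in\Z^d\setminus\{0\}$ it follows that $|\chi_n(h+nl)|\le\prod_i(1\vee|l_i|)^{-1}$. Also $\langle h+nl\rangle\ge n\|l\|/2$. Hence
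\begin{equation}\label{eq:alias}
\sum_{l\ne0}\langle h+nl\rangle^{-s}|\chi_n(h+nl)|\le Cn^{-s}\sum_{l}\prod_{i=1}^d(1\vee|l_i|)^{-1-s/d}\le Cn^{-s}.
\end{equation}
So the series converges absolutely. Grouping its terms modulo $n$ gives $V(\lambda)=Z_n(c_\lambda)$, where
\[
|c_\lambda(h)|\le\langle h\rangle^{-s}\1(\|h\|>R)+Cn^{-s},\qquad h\in H_n .
\]
Note that $n^{-s}\le C\sigma_n/\sqrt N\le C\sqrt p\,\sigma_n$. Thus
\[
|c_\lambda|_2\le C\sigma_n,\qquad|c_\lambda|_\infty\le CR^{-s},\qquad\eta(c_\lambda)\le e^{-R^\nu}+C\sqrt p\,\sigma_n ,
\]
and (a) follows from \eqref{eq:fixedq}.

If $s\le d/2$, then $|c_\lambda|_1\le Cn^{d-s}$ and $\sigma_n^2\le Cn^{d-2s}\log n$. By \eqref{eq:HW} with $q=\log n$, the right-hand side of (b) bounds $\|V(\lambda)\|_{(q)}$ for every $\lambda$. Up to a constant, it then bounds the expected maximum of $|V|$ over any $n^C$ fixed points, because $(n^C)^{1/q}=e^C$. Next put $\varepsilon=\min(s,1)/2$. The bound $|Z_{n,h}|\le2N$ and \eqref{eq:alias}, with $s-\varepsilon$ in place of $s$, give
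\[
|V(\lambda)-V(\lambda')|\le CN|\lambda-\lambda'|^\varepsilon\sum_h\langle h\rangle^{\varepsilon-s}|\chi_n(h)|\le CN^2|\lambda-\lambda'|^\varepsilon .
\]
So the maximum over a suitable grid of $n^C$ points is within $1/N\le\sqrt p$ of $\|V\|_\infty$. This proves (b).

For (c), let $\varepsilon=(s-d/2)/2$ and $q>\max(2,d/\varepsilon)$. The Sobolev inequality gives $\|V\|_\infty\le C\|(1-\Delta)^{\varepsilon/2}V\|_q$. Apply Fubini's theorem and (a) with exponent $s-\varepsilon>d/2$, for which $\sigma_n$ is bounded.
\end{proof}

\subsection{Large ordinates of the extremal periodogram}

\begin{lemma}\label{lem:large}
Fix $\varepsilon\in(0,1]$. There is $\delta>0$ with the following property. Along any subsequence with $k_n\ge n^\varepsilon$, the probability that $U_n\ge\delta\sqrt k\log n$ on at least $n^{d-1/4}$ cells tends to one.
\end{lemma}

\begin{proof}
The vectors $e_j(t)=N^{-1/2}\{\cos(t\cdot\lambda_j)+\sin(t\cdot\lambda_j)\}$, $j\in\Lambda_n$, form an orthonormal basis of $\mathbb R^{\Lambda_n}$. Let $D_j=p^{-1/2}\sum_t\widetilde I_te_j(t)$, so that $D_j^2\le2\widetilde f(\lambda_j)$. The covariance matrix of $(D_j)$ is orthogonally similar to $(\gamma_n(t-u))_{t,u\in\Lambda_n}$. It has trace $N(1-p)\ge N/2$ and operator norm at most $C$. Hence the set $\mathcal J=\{j:\var(D_j)\ge1/4\}$ has at least $\delta N$ elements.

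For $i,j\in\mathcal J$, put $\bar D_j=D_j/\sqrt{\var(D_j)}$ and $\rho_{ij}=\E\bar D_i\bar D_j$. The operator norm bound gives $\sum_{i,j}\rho_{ij}^2\le CN$, so $\sum_{i,j}|\rho_{ij}|\le CN^{3/2}$. Each $\bar D_j$ is a linear form in the $\widetilde I_t$ with coefficients at most $3/\sqrt k$ in absolute value. By Lemma~\ref{lem:cum}, every joint cumulant of the $\bar D_j$ of order $r\ge3$ is bounded in absolute value by
\[
(3/\sqrt k)^r\,k\,r^{Ar}\le(3r^Ak^{-1/6})^r .
\]

Let $q$ be the largest even integer with $8^q\le n^{\varepsilon/4}$, and let $M_q=(q-1)!!$. Then $M_{2q}/M_q^2=\binom{2q}q/\binom q{q/2}\le4^q$. Expand $\E[\bar D_i^q\bar D_j^q]$ in cumulants, as a sum over partitions of the $2q$ factors without singletons. There are three kinds of partitions.
\begin{itemize}
\item Pairings that never join the two groups of $q$ factors contribute exactly $M_q^2$.
\item The other pairings contribute at most $M_{2q}|\rho_{ij}|$ in absolute value.
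\item In the remaining partitions, some number $u\ge3$ of factors lie in blocks of size at least three. These factors and their blocks can be chosen in at most $(2q)^{2u}$ ways. The total is at most $M_{2q}\sum_{u\ge3}\{3(2q)^{A+2}k^{-1/6}\}^u\le M_{2q}k^{-1/3}$.
\end{itemize}
Thus $|\E[\bar D_i^q\bar D_j^q]-M_q^2|\le4^qM_q^2(|\rho_{ij}|+k^{-1/3})$, also for $i=j$. The same expansion gives $|\E\bar D_j^q-M_q|\le M_qk^{-1/3}$. It follows that
\[
\E\Big(\frac{\sum_{j\in\mathcal J}\bar D_j^q}{M_q\,\#\mathcal J}-1\Big)^2\le C4^q\big(N^{-1/2}+k^{-1/3}\big)\to0,\qquad
\E\sum_{j\in\mathcal J}\bar D_j^{2q}\le CN4^qM_q^2 .
\]
Let $\mathcal J'=\{j\in\mathcal J:\bar D_j^q\ge M_q/2\}$. By the first bound, $\sum_{j\in\mathcal J'}\bar D_j^q\ge M_q\#\mathcal J/4$ with probability tending to one. On this event, the Cauchy--Schwarz inequality gives
\[
\#\mathcal J'\ge(M_q\#\mathcal J/4)^2\Big/\sum_{j\in\mathcal J}\bar D_j^{2q}.
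\]
By the second bound and Markov's inequality, $\#\mathcal J'\ge N8^{-q}\ge n^{d-1/4}$ with probability tending to one.

For $j\in\mathcal J'$ we have $\widetilde f(\lambda_j)\ge\bar D_j^2/8\ge(M_q/2)^{2/q}/8\ge\delta\log n$, since $M_q\ge(q/2e)^{q/2}$. Finally, $\E\widetilde f(\lambda_j)\le\sum_h|\gamma_n(h)|\le C$.
\end{proof}

\section{Proofs in Section 3}

\subsection{Proof of Proposition~\ref{prop:examples}}

We may assume $\tau\le1$. In this proof $p=\P(|X_0|>x)$.

(a) We use independent translates, an idea of \citet{Br93}. Suppose $p\le1/4$, and put $M=\lfloor1/p\rfloor$ and $p_S=\E I_S(x)$. For $z\in\Z^d$, let $E_S$ be the event that $I_{S+jz}(x)=0$ for $j=1,\dots,M$. Define $E_T$ in the same way. For large $\|z\|$, the sets of sites that determine these events are at distance $\dist(S,T)$. As $\|z\|\to\infty$, the $M$ translates of $S\cup T$ become independent by mixing. Taking the limit of $\P(E_S\cap E_T)-\P(E_S)\P(E_T)$ gives
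\[
\big|(1-p_S-p_T+p_{S\cup T})^M-\{(1-p_S)(1-p_T)\}^M\big|\le\alpha(\dist(S,T)).
\]
The two bases lie in $[1-2p,1]$ and differ by $\cov(I_S(x),I_T(x))$. Also $M(1-2p)^M\ge1/(32p)$. By the mean value theorem, $|\cov(I_S(x),I_T(x))|\le32\,p\,\alpha(\dist(S,T))$.

(b) This computation is standard; compare \citet{DE12} and \citet{OR23}. By \citet{dH84}, we may write
\begin{equation}\label{eq:deHaan}
X_t=\max_{i\ge1}W_t^{(i)}/\Gamma_i .
\end{equation}
Here $(\Gamma_i)$ is a unit-rate Poisson process on $(0,\infty)$. Independently of it, the $W^{(i)}$ are independent copies of a nonnegative field $W$ with $\E W_t=1$. Then $\mu(S)=\E\min_SW$, and $\P(\max_SX\le x)=e^{-\vartheta(S)/x}$ with $\vartheta(S)=\E\max_SW$.

Let $S'\subset S$ and $T'\subset T$ be nonempty. The covariance of $\1(\max_{S'}X\le x)$ and $\1(\max_{T'}X\le x)$ lies between zero and
\[
\frac{\vartheta(S')+\vartheta(T')-\vartheta(S'\cup T')}x=\frac{\E\min(\max_{S'}W,\max_{T'}W)}x\le\frac1x\sum_{t\in S,\,u\in T}\gamma(u-t).
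\]
By inclusion and exclusion, $\cov(I_S(x),I_T(x))$ is a signed sum of at most $2^{\#S+\#T}$ such covariances. Since $1/x\le2p$ for $x\ge1$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:short}}

Consider a fixed finite linear combination of the $Z_{n,h}$. Its variance converges by Lemma~\ref{lem:cov}. Its cumulants of order at least three tend to zero by \eqref{eq:cumZ}. So the finite-dimensional distributions of $(Z_{n,h})$ converge to those of a centred Gaussian field that satisfies \eqref{eq:Sigma} and $Z_h=Z_{-h}$. As $\sum_h\langle h\rangle^r\E|Z_h|<\infty$ for every $r$, the function $U$ is almost surely smooth.

For fixed $h$ we have $\chi_n(h)\to1$. By \eqref{eq:coef}, $U_n^{\le R}$ converges in distribution to the corresponding partial sum of $U$ for each fixed $R$. Lemma~\ref{lem:cov} gives
\[
\E\|U_n^{\le R_n}-U_n^{\le R}\|_\infty\le CR_n^d\sqrt p+C\sum_{\|h\|>R}e^{-\|h\|^\nu}.
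\]
The first term is $O(m_n^{-1/4})$. Let $n\to\infty$ and then $R\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For a bounded function $u$, write $\|u\|_\F=\sup_{\phi\in\F}|\int\phi u|$. The proof has two parts.

\medskip\noindent\textbf{Part 1: sufficiency.}
Since $\F$ is bounded in $L^1$, the map $u\mapsto(\int\phi u)_{\phi\in\F}$ is continuous from $\mathbb C(\Pi^d)$ to $\ell^\infty(\F)$. By Proposition~\ref{prop:short}, both ``if'' statements follow once we show that
\begin{equation}\label{eq:rem}
\E\|U_n^{>R_n}\|_\F\le C\sqrt{v_n/m_n}+o(1)\qquad\text{whenever }v_n=O(m_n).
\end{equation}

For $\F=\mathcal W^{s,a}$, let $a'$ be the conjugate exponent of $a$. Duality and \eqref{eq:coef} give $\|U_n^{>R}\|_\F=\|V\|_{a'}$, where $V$ is \eqref{eq:V} with $w(h)=\langle h\rangle^{-s}\1(\|h\|>R)$.

For $\F\subset\mathcal V$, we use the usual duality between bounded variation and bounded vector fields \citep[see][]{Me01}. Let $V_r$, $r=1,\dots,d$, be \eqref{eq:V} with $w(h)=-ih_r|h|^{-2}\1(\|h\|>R)$. These multipliers are bounded by $\sqrt2\langle h\rangle^{-1}$. The field $(V_1,\dots,V_d)$ is real and continuous, and its divergence in the sense of distributions is $U_n^{>R}$. Apply the definition of $\TV$ to its Fej\'er means and pass to the limit. This gives
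\begin{equation}\label{eq:BV}
\|U_n^{>R}\|_{\mathcal V}\le L\sum_{r=1}^d\|V_r\|_\infty .
\end{equation}
So $\mathcal P$ and $\mathcal V$ are handled in the same way as $\mathcal W^{1,1}$.

If $a>1$, then $a'<\infty$ and $\sigma_n^2\le C(1+v_n)$. So \eqref{eq:rem} follows from Fubini's theorem and Lemma~\ref{lem:long}(a). If $a=1$ and $s>d/2$, it follows from Lemma~\ref{lem:long}(c).

If $a=1$ and $s\le d/2$, use Lemma~\ref{lem:long}(b). Its first term is $\sqrt{v_n/m_n}$. The second tends to zero because $m_n\ge\delta\log^2n$, so that $R_n$ is at least a positive power of $\log n$. The third tends to zero because $R_n^s\sqrt k\ge(m_nk)^{s/(4d)}=n^{s/4}$. This proves \eqref{eq:rem}.

\medskip\noindent\textbf{Part 2: necessity.}
For every nonrandom $\F_n\subset\F$, the map $z\mapsto1\wedge\|z\|_{\F_n}$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:lower}
\dbl(G_n,G)\ge\E\big[1\wedge\|G_n\|_{\F_n}\big]-\E\|G\|_{\F_n}.
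\end{equation}
Consider a subsequence along which $v_n/m_n$ is bounded away from zero. This forces $s\le d/2$ for the Sobolev classes, and $d\ge2$ for $\mathcal P$ and $\mathcal V$. We construct $\F_n$ such that
\begin{equation}\label{eq:Fn}
\E\|G\|_{\F_n}\to0\qquad\text{and}\qquad\P\big(\|G_n\|_{\F_n}\ge\delta\sqrt{v_n/m_n}\big)\ge\delta .
\end{equation}
By \eqref{eq:lower}, this rules out $G_n\dto G$. If $v_n/m_n\to\infty$ along the subsequence, it also shows that $T_n(\F)$ is not bounded in probability.

\smallskip\emph{The classes $\mathcal P$ and $\mathcal V$.}
Let $\F_n$ consist of the indicators of all unions of $\lfloor\delta_0n^{d-1}\rfloor$ cells. A cell has perimeter $2d(2\pi/n)^{d-1}$, so $\F_n\subset\mathcal P$ for small $\delta_0$. Each union has volume of order $1/n$, so $\E\|G\|_{\F_n}\le C/n$. Along the subsequence, $k\ge\delta n^2/\log^2n$. Lemma~\ref{lem:large} therefore gives
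\begin{equation}\label{eq:cells}
\P\big(\|G_n\|_{\F_n}\ge\delta n^{-1}\sqrt k\log n\big)\to1 .
\end{equation}
As $n^{-1}\sqrt k\log n=\sqrt{v_n/m_n}$, this proves \eqref{eq:Fn}.

\smallskip\emph{The class $\mathcal W^{s,1}$.}
Fix a smooth probability density with compact support in $(-2\pi,0)^d$. Shrink it by the factor $n$ and translate it, to obtain a density $\varphi_j$ supported in $Q_j$. With $\mathcal L=1-\Delta$, comparison of Fourier coefficients shows that
\[
\mathcal L^{s/2}\varphi_j=\frac1{\Gamma(d-s/2)}\int_0^\infty y^{d-s/2-1}\mathcal L^de^{-y\mathcal L}\varphi_j\,dy .
\]
Placing the derivatives on $\varphi_j$ or on the heat kernel gives $\|\mathcal L^de^{-y\mathcal L}\varphi_j\|_1\le C\min(n^{2d},y^{-d})$. Hence $\|\mathcal L^{s/2}\varphi_j\|_1\le Cn^s$. So $\F_n=\{\delta_0n^{-s}\varphi_j:j\in\Lambda_n\}$ lies in $\mathcal W^{s,1}$ for small $\delta_0$, and $\E\|G\|_{\F_n}\le Cn^{-s}$.

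Along the subsequence, $k\ge\delta n^{2s}/\log^2n$. By Lemma~\ref{lem:large}, $\|G_n\|_{\F_n}\ge\delta n^{-s}\sqrt k\log n=\delta\sqrt{v_n/m_n}$ with probability tending to one.

\smallskip\emph{The class $\mathcal W^{s,a}$, $a>1$.}
Let $\mathcal D_n$ be the de la Vall\'ee Poussin operator with Fourier multiplier
\[
b_n(h)=\prod_{i=1}^d\min\{1,(2-|h_i|/R_n)_+\}.
\]
Its norm on $L^\infty$ is at most $3^d$. For small $\delta_0$, the class
\[
\F_n=\{\delta_0(1-\Delta)^{-s/2}(u-\mathcal D_nu):\ \|u\|_\infty\le1\}
\]
therefore lies in $\mathcal W^{s,a}$. Since $b_n(h)=1$ for $\|h\|\le R_n$, we have $\E\|G\|_{\F_n}\le C\sum_{\|h\|>R_n}\E|Z_h|\to0$. Also $\|G_n\|_{\F_n}=\delta_0\|V\|_1$, where $V$ is \eqref{eq:V} with $w(h)=\langle h\rangle^{-s}(1-b_n(h))$.

Let $h\in H_n$ and $\|h\|\ge2R_n$. Then $w(h)=\langle h\rangle^{-s}$ and $|\chi_n(h)|\ge(2/\pi)^d$. Since $e^{-R_n^\nu}=o(p)$, Lemma~\ref{lem:cov} gives $\var(Z_{n,h})\ge p/2$. Parseval's identity and $R_n\le2n^{1/4}$ now yield
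\[
\E\|V\|_2^2\ge\delta p\sum_{h\in H_n,\ \|h\|\ge2R_n}\langle h\rangle^{-2s}\ge\delta pv_n .
\]
As $pv_n$ is bounded away from zero, Lemma~\ref{lem:long}(a) gives $\E\|V\|_4^4\le C(pv_n)^2$. By H\"older's inequality,
\[
\E\|V\|_2^2\le(\E\|V\|_1)^{2/3}(\E\|V\|_4^4)^{1/3}.
\]
Hence $\E\|V\|_1\ge\delta\sqrt{pv_n}$, while $\E\|V\|_1^2\le Cpv_n$. The Paley--Zygmund inequality gives \eqref{eq:Fn}. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

(a) We have $G_n(\phi)=Z_n(c)$ with $c(h)=\sum_je^{ih\cdot\lambda_j}\int_{Q_j}\phi$. Here $|c|_2^2=N\sum_j(\int_{Q_j}\phi)^2\le(2\pi)^d\|\phi\|_2^2$. Since $\eta(c)\le|c|_\infty\le|c|_2$, inequality \eqref{eq:fixedq} yields
\begin{equation}\label{eq:L2}
\|G_n(\phi)\|_{(q)}\le C_q\|\phi\|_2 .
\end{equation}
By Proposition~\ref{prop:short}, the finite-dimensional distributions converge on trigonometric polynomials. By \eqref{eq:L2}, they converge on all of $L^2$. Choose $q$ so large that the $q$th root of the covering number is integrable at zero. Chaining in $L^q(\P)$ \citep[Theorem~2.2.4]{VW96} then turns \eqref{eq:L2} into asymptotic equicontinuity on $(\F,\|\cdot\|_2)$. This proves (a).

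(b) Since $\|\phi_\omega-\phi_{\omega'}\|_2^2\le C|\omega-\omega'|$, part (a) applies to $\{\phi_\omega\}$. Its limit is $G(\phi_\omega)=\sum_h\psi_h(\omega)Z_h$. Let $\bar\omega$ be $\omega$ rounded down to the grid $(2\pi/n)\Z^d$. Then $\phi_{n,\omega}=\phi_{n,\bar\omega}$ and $\|\phi_{n,\bar\omega}-\phi_{\bar\omega}\|_2\le C/n$. There are $(n+1)^d$ values of $\bar\omega$, so \eqref{eq:L2} with $q=2d$ gives
\[
\E\sup_\omega|G_n(\phi_{n,\omega})-G_n(\phi_{\bar\omega})|\le Cn^{-1/2}.
\]
By equicontinuity, $\sup_\omega|G_n(\phi_{\bar\omega})-G_n(\phi_\omega)|\to0$ in probability. \qed

\section{Proofs in Section 4}

\subsection{Proof of Theorem~\ref{thm:rate}}

Restriction from $\mathcal V$ to $\mathcal P$ is $1$-Lipschitz. So it suffices to prove the lower bound for $\mathcal P$ and the upper bound for $\mathcal V$.

\medskip\noindent\textbf{Part 1: the lower bound.}
This part uses only Assumption~\ref{asm}. The constant function $1$ belongs to $\mathcal P$, and
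\[
G_n(1)=(2\pi)^dZ_{n,0}=(2\pi)^d(1-2p)k^{-1/2}\sum_{t\in\Lambda_n}(I_t-p).
\]
Thus $G_n(1)$ takes values in a shifted lattice $\mathbb L_n$ whose span is of order $k^{-1/2}$. The variable $G(1)$ is a nondegenerate normal, since $\var(Z_0)=\sum_h\gamma(h)\ge1$. The test function $z\mapsto\dist(z(1),\mathbb L_n)$ shows that $\dbl(G_n,G)\ge\delta k^{-1/2}$.

If $k<n^{1/2}$, this term dominates $n^{-1}\sqrt k\log n$. If $k\ge n^{1/2}$, Lemma~\ref{lem:large} gives \eqref{eq:cells}. Then \eqref{eq:lower} yields
\[
\dbl(G_n,G)\ge\delta\min\{1,n^{-1}\sqrt k\log n\}-C/n,
\]
and the last term is negligible compared with the first.

\medskip\noindent\textbf{Part 2: the upper bound.}
Let $R=\lceil(\log n)^{2/\nu}\rceil$. The sums of $\gamma(h)$ and of $\E|Z_h|$ over $\|h\|>R$ decay faster than any power of $n$, and so does $e^{-R^\nu}$. Write $\mathbf Z_n=(Z_{n,h})_{\|h\|\le R}$ and $\mathbf Z=(Z_h)_{\|h\|\le R}$, and let $\mathsf W_2$ be the quadratic Wasserstein distance. Use \eqref{eq:BV} and Lemma~\ref{lem:long}(b) with $s=1$ for the long lags. Use \eqref{eq:coef} and $|\chi_n(h)-1|\le C\|h\|/n$ for the short lags. This gives
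\[
\dbl(G_n,G)\le C\frac{\sqrt k\log n}n+(\log n)^C\big\{k^{-1/2}+n^{-1}+\mathsf W_2(\mathbf Z_n,\mathbf Z)\big\}.
\]
Since $(\log n)^Cn^{-1/2}\le\sqrt k/n+(\log n)^{2C}k^{-1/2}$, it remains to prove
\begin{equation}\label{eq:W2}
\mathsf W_2(\mathbf Z_n,\mathbf Z)\le(\log n)^C\big(\sqrt p+k^{-1/2}+n^{-1/2}\big).
\end{equation}

\emph{Step 1: reduction to a compound Poisson vector.}
In \eqref{eq:deHaan}, consider the sets $\{t\in\Lambda_n:W_t^{(i)}>x_n\Gamma_i\}$. The nonempty ones form a Poisson process $\mathcal N$ on the finite family of nonempty subsets of $\Lambda_n$. We have $I_t=1$ exactly when one of them contains $t$. The intensity $\pi_n$ satisfies $\pi_n\{S:S\supset T\}=\mu(T)/x_n$, and $x_np=1+O(p)$. Put
\[
\zeta_h(S)=\#\{t\in S:t\oplus h\in S\},\qquad Y_h=k^{-1/2}\sum_S\zeta_h(S)\big(\mathcal N(S)-\pi_n(S)\big),\qquad\mathbf Y=(Y_h)_{\|h\|\le R}.
\]
Adding a set $S$ to $\mathcal N$ increases $I_t$ by $\Delta_t=\1_S(t)(1-I_t)$. With $t'=t\oplus h$, it changes $\widetilde I_t\widetilde I_{t'}$ by $\Delta_t\widetilde I_{t'}+\widetilde I_t\Delta_{t'}+\Delta_t\Delta_{t'}$. This differs from $\1_S(t)\1_S(t')$ by at most
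\[
\1_S(t)\big(|\widetilde I_{t'}|+I_t\big)+\1_S(t')\big(|\widetilde I_t|+I_{t'}\big).
\]
So the resulting change $D_SF$ of $F=\sqrt k(Z_{n,h}-Y_h)$ satisfies $\|D_SF\|_{(2)}\le4\sqrt p\,\#S$. The Poincar\'e inequality for Poisson processes \citep[Theorem~18.7]{LP18} states that $\var(F)\le\sum_S\pi_n(S)\E(D_SF)^2$. Moreover,
\[
\sum_S\pi_n(S)(\#S)^2=x_n^{-1}\sum_{t,u\in\Lambda_n}\gamma(u-t)\le Ck .
\]
Hence $\E(Z_{n,h}-Y_h)^2\le Cp$, and $\mathsf W_2(\mathbf Z_n,\mathbf Y)\le CR^{d/2}\sqrt p$.

\smallskip\emph{Step 2: Gaussian approximation of $\mathbf Y$.}
Write $\mathcal N$ as a sum of $M=N^6$ independent Poisson processes $\mathcal N_i$ with intensity $\pi_n/M$. Then $\mathbf Y=\sum_i(\xi_i-\E\xi_i)$, where $\xi_i=k^{-1/2}\sum_S\mathcal N_i(S)(\zeta_h(S))_{\|h\|\le R}$. The vector $(\zeta_h(S))_{\|h\|\le R}$ has norm at most $(\#S)^2\le N^2$.

Let $\xi_i'=\xi_i$ if $\mathcal N_i$ consists of exactly one set and this set has diameter at most $R$. Otherwise let $\xi_i'=0$. Put $\mathbf Y'=\sum_i(\xi_i'-\E\xi_i')$. The total mass of $\pi_n$ is at most $N$. The sets of diameter greater than $R$ have mass at most $N\sum_{\|h\|>R}\gamma(h)\le N^{-4}$. A Poisson variable $P$ satisfies $\E[P^2\1(P\ge2)]\le2(\E P)^2$. Therefore
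\[
\E|\mathbf Y-\mathbf Y'|^2\le M\,\frac{N^4}k\Big(\frac{2N^2}{M^2}+\frac{N^{-4}}M\Big)=\frac3k .
\]

We now use Theorem~1.1 of \citet{Zh18} in the following form. A sum of $M$ independent, identically distributed, centred vectors in $\mathbb R^r$, each of norm at most $\beta$, is within $5\sqrt r\,\beta(1+\log M)$ in $\mathsf W_2$ of the centred Gaussian vector with the same covariance. For $\mathbf Y'$ we can take $r=(2R+1)^d$ and $\beta=2(R+1)^{2d}k^{-1/2}$.

Let $(\mathbf N,\mathbf N')$ be centred Gaussian with the same joint covariance as $(\mathbf Y,\mathbf Y')$. Then $\E|\mathbf N-\mathbf N'|^2\le3/k$. The triangle inequality gives $\mathsf W_2(\mathbf Y,\mathbf N)\le(\log n)^Ck^{-1/2}$.

\smallskip\emph{Step 3: comparison of covariances.}
For $\|h\|,\|h'\|\le R$,
\[
\cov(Y_h,Y_{h'})=\frac{1+O(p)}N\sum_{t\in\Lambda_n}\sum_{u\in\Lambda_n}\mu(\{t,t\oplus h,u,u\oplus h'\}).
\]
Each term is at most $\gamma(u-t)$, so the inner sum is bounded. If $t$ is at distance more than $2R$ from the complement of $\Lambda_n$, the inner sum differs from $\cov(Z_h,Z_{h'})$ by at most $2\sum_{\|u\|>R}\gamma(u)$. The other sites $t$ form a fraction $O(R/n)$ of $\Lambda_n$. Thus the covariance matrices $\Sigma_n$ of $\mathbf N$ and $\Sigma$ of $\mathbf Z$ differ by at most $C(p+R/n)$ in each entry.

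The inequality of \citet{PS70} bounds the squared Hilbert--Schmidt norm of $\Sigma_n^{1/2}-\Sigma^{1/2}$ by the trace norm of $\Sigma_n-\Sigma$. Hence
\[
\mathsf W_2(\mathbf N,\mathbf Z)^2\le\|\Sigma_n^{1/2}-\Sigma^{1/2}\|_{\mathrm{HS}}^2\le CR^{2d}(p+R/n).
\]
The three steps together prove \eqref{eq:W2}. \qed

\subsection{Proof of Corollary~\ref{cor}}

The function $\phi_{n,\omega}$ is bounded uniformly in $n$ and $\omega$. Inside its rectangle it has jumps of size $O(1/n)$ across $O(n^2)$ edges of length $2\pi/n$. It also jumps on the boundary of the rectangle, which has bounded length. So there is a constant $C_g$ such that $\phi_{n,\omega}/C_g\in\mathcal V$ for all $n$ and $\omega$.

The map $z\mapsto C_g\sup_\omega|z(\phi_{n,\omega}/C_g)|$ is $C_g$-Lipschitz on $\ell^\infty(\mathcal V)$, and it sends $G_n$ to $T_n$. Since $\|\phi_{n,\omega}-\phi_\omega\|_1\le C/n$, it sends $G$ to a variable within $C\|U\|_\infty/n$ of $\sup_\omega|G(\phi_\omega)|$. Now apply Theorem~\ref{thm:rate} with $k_n=n^2/m_n$. \qed

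\end{document}
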